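# Small Directed Acyclic Graphs Suffice for Resource Constrained Prediction in Naive Bayes and Shared-Covariance Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many distinct sensor subsets an adaptive acquisition system needs. The system is a directed acyclic graph (DAG) whose nodes are subsets of $M$ sensors, and the unrestricted system has $2^M$ nodes. We assume that, given a class or hidden state with $L$ values, the sensors are either independent or jointly Gaussian with a covariance shared by all states. We prove that some DAG with $\exp(\tilde O(L/\epsilon^3))$ nodes comes within an additive $\epsilon$ of the best unrestricted adaptive policy. The bound does not depend on the number of sensors, their noise or their costs. It holds for classification error plus additive cost, and for every loss in $[0,1]$ determined by the label, the acquired subset and the prediction. We also show that $\exp(\Omega(L))$ nodes can be necessary for a fixed $\epsilon$, and that no bound independent of $M$ holds if the covariance may depend on the class. The upper bound is an existence result, and we do not give an efficient algorithm for finding the DAG.

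## 1 Introduction

A classifier that pays for its measurements should choose each one in light of those it has already seen. Wang, Trapeznikov and Saligrama [1] represent such a system as a DAG. Each node is a subset of sensors, and a decision function at the node either moves to a larger subset or stops and classifies. Their training algorithm solves one cost-sensitive learning problem per node and converges to the best system on the given DAG.

The complete DAG on $M$ sensors has $2^M$ nodes. For large $M$, the authors of [1] therefore assume that only a few subsets are needed. They select $t$ subsets and build a DAG on their unions. This assumption is what connects their guarantee for a fixed architecture to the true optimum, and they leave it unproved. It is not evident even for two classes. An optimal policy may read thousands of weak sensors and change course after each one. Rounding its posterior does not remove the difficulty, because the set of sensors already read is also part of the state.

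First, we prove the assumption for two standard generative models: naive Bayes with arbitrary sensor distributions, and Gaussian classes with an arbitrary shared covariance. With $L$ classes or hidden states, a DAG with $\exp(\tilde O(L/\epsilon^3))$ nodes is within an additive $\epsilon$ of the complete DAG, whatever $M$ is (Theorem 2.6). Here $\tilde O$ hides powers of $\log(L/\epsilon)$. The proof runs the original policy on synthetic measurements drawn from a small *reservoir* of information, which the real measurements then refill.

Next, we show that the result is close to the best possible. In these models $\exp(\Omega(L))$ nodes can be necessary (Theorem 3.1). For small fixed $\epsilon$, the worst-case number of nodes is thus $\exp(\tilde\Theta(L))$, and the same is true of the parameter $t$ of [1]. If two Gaussian classes have different covariances, the number of nodes may have to grow polynomially with $M$ (Theorem 3.2).

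**Related Work:** Cascades [2], trees of classifiers [3] and nested covariate sets [4] restrict the available subsets without bounding the resulting loss. Greedy methods have guarantees against all adaptive policies under adaptive submodularity or conditional independence [5, 6, 7]. Those guarantees lose multiplicative factors and do not bound the number of subsets visited.

The closest structural results concern block-adaptive policies, developed for stochastic knapsack by Bhalgat et al. [8] and Li and Yuan [9], and extended by Fu et al. [10]. They replace a policy by a tree with a bounded number of blocks, using the fact that the state, such as occupied capacity, moves in one direction. A posterior may fluctuate at every step. In our setting, the cost and the informativeness of a sensor may also depend on the whole set already acquired. We know of no published bound independent of $M$ for the models considered here.

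Several ideas in the proof have precedents. Joulani et al. [11] run a sequential algorithm on stored samples to cope with delayed feedback. Our reservoir differs in that it must stand in for any one of an unbounded number of single-use sensors. Borrowing from a resource that is left almost unchanged resembles the embezzling states of van Dam and Hayden [12]. The conversion of mutual information into description length is due to Li and El Gamal [13], and we use the argument of Li and Anantharam [14].

## 2 Adaptive Sensor Acquisition by a Small DAG

We begin with an illustration. Suppose that $y=\pm1$ and that each sensor returns $ay$ plus standard Gaussian noise, where $a$ is tiny and varies between sensors. Imagine that we hold one extra measurement with $a=\epsilon$. By adding noise, we can split it into independent measurements whose values of $a^2$ sum to $\epsilon^2$. We can therefore run the policy for many steps on synthetic measurements before buying anything. We then buy the sensors it requested and merge their readings with the unused remainder, which restores the extra measurement exactly.

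In this way the policy's choices are made many steps at a time, and each group of choices depends only weakly on the data. The extra measurement is borrowed only once, and it is within $O(\epsilon)$ of pure noise in total variation. So we can start with noise instead. The rest of this section extends this idea to general sensors, including those that occasionally return decisive readings.

### 2.1 Problem Formulation

An example has measurements $x=(x^1,\dots,x^M)$ in standard Borel spaces, a label $y$ in a finite set, and a state $z\in\{1,\dots,L\}$ with $L\ge2$. The label is independent of $x$ given $z$. The main case is $z=y$. We write $x^s$ for the measurements in a subset $s$, and assume one of the following models.

- **(NB)** The sensors are independent given $z$.
- **(G)** Given $z$, the vector $x$ is Gaussian with an arbitrary mean and a positive definite covariance $\Sigma$ that does not depend on $z$. Sensors may be vector-valued.

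A policy acquires sensors sequentially, stops at a subset $s$, and makes a prediction $\hat y$ from a finite set. Its decisions use only acquired measurements. The *standard loss* of [1] is
$$\mathbf 1_{\hat y\ne y}+\sum_{m\in s}c_m,\qquad c_m\ge0 .$$
A *bounded loss* is any function $\ell(y,s,\hat y)\in[0,1]$.

A DAG is a family $\mathcal S$ of subsets that contains $\emptyset$. From $s\in\mathcal S$, a policy may stop or move to any strictly larger member of $\mathcal S$. Let $\mathcal L(\mathcal S)$ be the least expected loss of such a policy, with both the decision functions and the classifiers optimized. By backward induction, it is attained by deterministic functions of $x^s$ at the nodes. Let $\mathcal L^*$ be its value for the complete DAG.

We use only one property of the models. For each $m\notin s$ there is an *innovation*: a function of $(x^s,x^m)$ that is independent of $x^s$ given $z$ and that, together with $x^s$, determines $x^m$. Under (NB) it is $x^m$. Under (G) it is $x^m-\Sigma_{ms}\Sigma_{ss}^{-1}x^s$.

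**Lemma 2.1.** *Every deterministic policy agrees, outside an event of arbitrarily small probability, with a deterministic rule that sees each innovation only through a randomized finite quantization. Every symbol of the quantization can be given positive probability under every state.*

*Proof.* The policy consists of finitely many finite-valued measurable functions of the innovations, one for each sequence of sensors. Rectangles generate the product $\sigma$-field. Hence each function can be approximated in probability by a function of finite quantizations of its arguments. Take common refinements, and replace each symbol by a uniform one with a sufficiently small probability. ∎

Such a rule is a finite *policy tree*. A vertex $v$ is a string of symbols and determines an acquired set $s(v)$. An internal vertex names the next sensor $m(v)$, and a leaf names a prediction. Let $Q_z^v$ be the law of the next symbol at $v$, and let $P_z(v)$ be the probability of reaching $v$, given $z$. The innovation property has the following consequence.

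> **(P)** Suppose a procedure has read, in order, the sensors on the path to $v$, and now reads $m(v)$. Given $z$ and the procedure's past, the resulting symbol has law $Q_z^v$. This holds even if its earlier symbols differ from those that spell $v$.

### 2.2 Simulating a Policy with Reservoirs

Fix a policy tree and $\epsilon\in(0,1/2]$. Logarithms are natural and $|\cdot|$ is the Euclidean norm. Let $p$ be the average of the true prior on $z$ and the uniform prior, so that $p_z\ge1/(2L)$. We take $z\sim p$ until stated otherwise.

To keep likelihood ratios bounded, define
$$\bar P=\sum_zp_zP_z,\qquad \hat P_z=(1-\epsilon^3)P_z+\epsilon^3\bar P .$$
Note that $\sum_zp_z\hat P_z=\bar P$. Let $\bar Q^v$ and $\hat Q^v_z$ be the corresponding laws of the next symbol at $v$. Define $\lambda_v(u)\in\mathbb R^L$ by
$$\hat Q_z^v(u)=\bar Q^v(u)\,e^{\epsilon\lambda_v(u)_z}.\tag{1}$$

**Lemma 2.2.** *Let $\Lambda=\log(2L/\epsilon^3)$ and $T=L\Lambda(\Lambda+2)/\epsilon^2$. Under $\bar P$, the expected sum of $|\lambda_v(u)|^2$ along the path is at most $T$.*

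*Proof.* For each $z$, the ratio $\hat P_z(v)/\bar P(v)$ is a $\bar P$-martingale that starts at $1$ and lies in $[\epsilon^3,2L]$. The increments of its logarithm are $a=\epsilon\lambda_v(u)_z$. They satisfy $a\ge-\Lambda$ and $E[e^a\mid v]=1$. Hence
$$E\sum(e^a-1-a)=-E\sum a\le\Lambda.$$
For $a\ge-\Lambda$ we have $a^2\le(\Lambda+2)(e^a-1-a)$. Sum over $z$. ∎

A reservoir is a vector in $\mathbb R^L$. Let $\gamma$ be the standard Gaussian density, and let
$$\gamma_z(D)=\gamma(D)\,e^{\epsilon D_z-\epsilon^2/2}\tag{2}$$
be its translate with mean $\epsilon e_z$. We use two reservoirs. The first, $D$, handles decisive readings. The second, $G$, handles weak ones.

**Exchanging a symbol.** Given a real symbol $u^\circ$ at $v$, set $W=D+\lambda_v(u^\circ)$. Draw a new symbol $u$ with probability proportional to $\bar Q^v(u)\gamma(W-\lambda_v(u))$, and set $D\leftarrow W-\lambda_v(u)$.

**Lemma 2.3.** *Fix $z$. If $(D,u^\circ)$ has law $\gamma_z\otimes\hat Q_z^v$, then so does the new pair $(D,u)$. Moreover, $I(W;u)\le\frac12E_{\hat Q_z^v}|\lambda_v|^2$.*

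*Proof.* By (1) and (2), the density of $(W,u^\circ)$ is
$$\bar Q^v(u^\circ)\,\gamma(W-\lambda_v(u^\circ))\,e^{\epsilon W_z-\epsilon^2/2}.$$
The exchange therefore redraws $u^\circ$ from its conditional law given $W$, which preserves the joint law. Given $u$, the law of $W$ is $\gamma_z$ translated by $\lambda_v(u)$. Its relative entropy from $\gamma_z$ is $|\lambda_v(u)|^2/2$, and the average of this quantity bounds the mutual information. ∎

**Planning ahead.** For an integer $k\ge2$, put $\eta=k^{-5/2}/5000$. Choose the least such $k$ with
$$4\cdot4^{-k}\,(1+2T/\eta^2)\le\epsilon .\tag{3}$$
Then $k=O(\log(L/\epsilon))$.

Call a symbol $u$ *small* at $v$ if $|\lambda_v(u)|\le\eta$, and *large* otherwise. If $v$ has a small symbol, let $\mu_z^v$ and $\bar\mu^v$ be $\hat Q_z^v$ and $\bar Q^v$ conditioned on the symbol being small. Define $\xi_v(u)\in\mathbb R^L$ and the *weight* $w(v)$ by
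$$\mu_z^v(u)=\bar\mu^v(u)\,e^{\epsilon\xi_v(u)_z},\qquad w(v)=E_{\bar\mu^v}|\lambda_v|^2\le\eta^2 .$$

A *plan* from $v$ is a path along small symbols. It ends as soon as the vertices it has left have total weight at least $\eta^2$, or it reaches a leaf or a vertex with no small symbol. Its total weight is at most $2\eta^2$.

Let $q=((v_1,u_1),\dots,(v_n,u_n))$ be a prefix of a plan. Put
$$\mu_z(q)=\prod_i\mu_z^{v_i}(u_i),\qquad \xi(q)=\sum_i\xi_{v_i}(u_i).$$
For fixed $z$, let $C_v$ be convolution with the law of $\xi_v(u)$ under $\mu_z^v$, and let $C_q=C_{v_1}\cdots C_{v_n}$. This operator describes refilling the reservoir with fresh readings of the sensors on $q$.

After paying out $\xi(q)$, the reservoir should have a law that $C_q$ maps back to $\gamma_z$. We approximate such a law by a truncated Neumann series:
$$\rho_q=\sum_{j=0}^{k-1}(1-C_q)^j\gamma_z,\qquad \Pi_z(q,G)=\mu_z(q)\,\rho_q(G-\xi(q)).\tag{4}$$
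These functions may take negative values. Define $\bar\mu(q)$ and $\bar\Pi$ in the same way from $\bar\mu^v$ and $\gamma$. Exponential tilting commutes with convolution, so
$$\Pi_z(q,G)=e^{\epsilon G_z-\epsilon^2/2}\,\bar\Pi(q,G).$$
Consequently the ratio
$$\frac{\Pi_z(q,G)}{\bar\mu(q)\gamma_z(G)}\tag{5}$$
does not depend on $z$. Let $h(q,G)$ be this ratio clipped to $[1/2,3/2]$.

> **Algorithm 1: Reservoir Walk**
>
> **Initialize:** $v$ is the root. $D$ and $G$ are independent with density $\gamma$.
>
> **While** $v$ is not a leaf, perform one *phase*:
>
> **(1)** If $v$ has no small symbol, read $m(v)$, exchange its symbol for $u$, set $v\leftarrow vu$, and end the phase.
>
> **(2)** Otherwise, draw a plan $q$ from $v$ with probability proportional to $\bar\mu(q)h(q,G)$.
>
> **(3)** For each step $(v,u')$ of $q$ in order, read $m(v)$ and exchange its symbol for $u$.
> - If $u$ is large, set $v\leftarrow vu$ and end the phase.
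> - If $u$ is small, set $G\leftarrow G+\xi_v(u)-\xi_v(u')$ and then $v\leftarrow vu'$.
>
> **Output:** the leaf $V$ reached.

The algorithm does not use $z$, and it reads exactly the sensors in $s(V)$. The division of its path into phases is determined by the path itself.

We first analyze it in an *ideal world*. There, given $z$, the reservoirs start independently with density $\gamma_z$, and the reading at $v$ has law $\hat Q_z^v$. By Lemma 2.3 and induction, $D$ keeps the law $\gamma_z$ and stays independent of the earlier exchanged symbols, plans and values of $G$. Thus each exchanged symbol is a fresh draw from $\hat Q_z^v$. The next lemma shows that $G$ is also restored almost exactly.

**Lemma 2.4.** *Fix $z$, and start a phase in the ideal world at $v$ with $G\sim\gamma_z$. The joint law of the path segment and the final $G$ is within $7\cdot4^{-k}$ in $L^1$ of the product of the segment's law under $\hat P_z$ and $\gamma_z$.*

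*Proof.* A phase of type (1) is exact, so suppose that a plan is drawn.

*Step 1: moments.* We have $\xi_v=\lambda_v-b$, where $b_i=\epsilon^{-1}\log E_{\bar\mu^v}e^{\epsilon\lambda_{v,i}}$. Since $\epsilon\eta\le0.1$, we have $|b_i|\le2E_{\bar\mu^v}|\lambda_{v,i}|$, and so $|b|^2\le4w(v)$. Hence $|\xi_v|\le3\eta$ and $E_{\bar\mu^v}|\xi_v|^2\le9w(v)$.

The identity $E_{\bar\mu^v}e^{\epsilon\xi_{v,i}}=1$ gives $|E_{\bar\mu^v}\xi_{v,i}|\le\epsilon E_{\bar\mu^v}\xi_{v,i}^2$. Also, $|\mu_z^v/\bar\mu^v-1|\le2\epsilon|\xi_v|\le1$. Therefore, under either $\bar\mu^v$ or $\mu_z^v$,
$$|\xi_v|\le3\eta,\qquad E|\xi_v|^2\le18w(v),\qquad|E\xi_v|\le18w(v).\tag{6}$$

Write $C_qf=Ef(\cdot-\Delta)$, where $\Delta$ is a sum of independent increments, one for each step of $q$. By (6), $\Delta$ is a drift of norm at most $36\eta^2$ plus a martingale. The martingale has increments of norm at most $6\eta$, and its conditional second moments sum to at most $36\eta^2$. In particular, $E|\Delta|\le7\eta$. The same decomposition holds for $\xi(q)$ when the plan $q$ is drawn from $\mu_z$ or $\bar\mu$.

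We use Pinelis' inequality [15, Theorem 3.4]. Suppose a Euclidean martingale starts at zero, has increments of norm at most $a$, and has conditional second moments summing to at most $a^2$. Then its norm exceeds $a\theta$ with probability at most $2(e/\theta)^\theta$. Take $\theta=8k$ and put $r=50k\eta=k^{-3/2}/100$. This gives
$$\Pr[|\Delta|>r]\le\beta,\qquad\Pr[|\xi(q)|>r]\le\beta,\qquad\text{where }\beta=2^{1-8k}.\tag{7}$$

*Step 2: Gaussian derivatives.* For vectors $a_1,\dots,a_j$, the ratio $\Psi=\partial_{a_1}\cdots\partial_{a_j}\gamma_z/\gamma_z$ is a polynomial of degree at most $j$. Its squared $L^2(\gamma_z)$ norm is the permanent of the Gram matrix of the $a_i$, which is at most $j!\prod|a_i|^2$. Thus
$$\|\partial_{a_1}\cdots\partial_{a_j}\gamma_z\|_1\le\sqrt{j!}\,\prod_i|a_i|.\tag{8}$$
Gaussian hypercontractivity gives $\|\Psi\|_{2k}\le(2k)^{j/2}\|\Psi\|_2$ (see [16] for both facts). A change of variables and Cauchy–Schwarz then give, for any shift $a_0$,
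$$\left\|\frac{\partial_{a_1}\cdots\partial_{a_j}\gamma_z(\cdot-a_0)}{\gamma_z}\right\|_{L^k(\gamma_z)}\le e^{k|a_0|^2}(2k)^{j/2}\sqrt{j!}\,\prod_{i=1}^j|a_i|.\tag{9}$$
We apply these bounds through the Taylor formulas
$$(1-C_q)f=E\int_0^1\partial_\Delta f(\cdot-\tau\Delta)\,d\tau,$$
$$(1-C_v)f=\partial_{E\xi_v}f-E\int_0^1(1-\tau)\,\partial^2_{\xi_v}f(\cdot-\tau\xi_v)\,d\tau .$$

*Step 3: consistency between prefixes.* Let $q$ be a proper prefix of a plan, ending at a vertex $v'$. All its one-step extensions have the same operator $C_{qu}=C_qC_{v'}$, and hence the same $\rho_{qu}$. Therefore
$$\sum_u\Pi_z(qu,G)=\mu_z(q)\,(C_{v'}\rho_{qu})(G-\xi(q)).$$
Convolutions commute, and summing the geometric series in (4) gives the polynomial identity
$$\rho_q-C_{v'}\rho_{qu}=(1-C_{v'})\sum_{j=0}^{k-1}(1-C_{qu})^j(1-C_q)^{k-1-j}\gamma_z .$$
By (6) and (8), this has $L^1$ norm at most $27k\,w(v')\sqrt{(k+1)!}\,(7\eta)^{k-1}$. The sum of $\mu_z(q)w(v')$ over proper prefixes is the expected weight of a plan, which is at most $2\eta^2$. Hence
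$$\sum_{q\text{ proper}}\Big\|\Pi_z(q,\cdot)-\sum_u\Pi_z(qu,\cdot)\Big\|_1\le2k\,\big(7\eta\sqrt{k+1}\big)^{k+1}\le4^{-k}.\tag{10}$$

*Step 4: clipping.* Put $\Pi_z^\circ(q,G)=\bar\mu(q)h(q,G)\gamma_z(G)$. We claim that, summing over complete plans,
$$\sum_q\|\Pi_z(q,\cdot)-\Pi_z^\circ(q,\cdot)\|_1\le2\cdot4^{-k}.\tag{11}$$
Since $\|\rho_q\|_1\le2^k$, the plans with $|\xi(q)|>r$ contribute at most $(2^k+2)\beta$, by (7).

For the other plans, write the $j$th term of $\rho_q$ as an expectation over $j$ independent copies of $\Delta$. Let $\rho'_q$ be obtained by restricting each expectation to the event that all its copies have norm at most $r$. Then $\|\rho_q-\rho'_q\|_1\le k2^k\beta$. With $\rho'_q$ in place of $\rho_q$, the ratio (5) becomes
$$X=e^{\epsilon\xi(q)_z}\,\rho_q'(G-\xi(q))/\gamma_z(G).$$
Apply (9) with $|a_i|\le r$ and $|a_0|\le kr$. For $j\ge1$, the $j$th term of $\rho'_q(G-\xi(q))/\gamma_z(G)$ has $L^k(\gamma_z)$ norm at most $2\cdot50^{-j}$. The term $j=0$ differs from $1$ by at most $2/50$ in this norm. As $\epsilon r\le0.005$, we obtain $\|X-1\|_{L^k(\gamma_z)}\le1/8$.

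The expected distance from $X$ to $[1/2,3/2]$ is thus at most $2^{k-1}8^{-k}\le4^{-k}$. Distance to an interval is $1$-Lipschitz. So the left side of (11) is at most $4^{-k}+(k2^k+2^k+2)\beta$, which proves the claim.

*Step 5: executing the plan.* For the empty prefix, $\Pi_z$ equals $\gamma_z$. By (10) and (11), the $G$-marginal of $\Pi_z^\circ$ is within $3\cdot4^{-k}$ of $\gamma_z$ in $L^1$. Normalizing $\Pi_z^\circ$ to have marginal $\gamma_z$ changes it by at most this amount, and produces the actual law of $(q,G)$. That law is therefore within $5\cdot4^{-k}$ of $\Pi_z$.

We may draw the exchanged symbols in advance, independently at all vertices that some plan leaves. Condition on which of them are large and on the values of those. This fixes the family of prefixes at which execution stops, and every plan has exactly one prefix in the family. The remaining symbols are independent with laws $\mu_z^{v'}$, and are independent of $(q,G)$.

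By (10), the law of the executed prefix and the initial $G$ is within $6\cdot4^{-k}$ of $\Pi_z$ on this family. The updates in line (3) replace $G$ by $G-\xi(q)+\Delta$, where $q$ now denotes the executed prefix. This is a Markov kernel, so it does not increase $L^1$ distance. It maps $\Pi_z(q,\cdot)$ to
$$\mu_z(q)\,C_q\rho_q=\mu_z(q)\big(\gamma_z-(1-C_q)^k\gamma_z\big).$$
By (8), $\|(1-C_q)^k\gamma_z\|_1\le\sqrt{k!}\,(7\eta)^k\le4^{-k}$. Finally, under the same conditioning, a path drawn from $\hat P_z$ follows the prefix $q$ with probability $\mu_z(q)$. Averaging over the conditioning proves the lemma. ∎

It remains to make the random choices so that few paths are likely once a random seed is fixed. Part (a) below follows [13, 14]. Part (b) removes the constant charge per draw, which matters because the number of draws is unbounded.

**Lemma 2.5.** *Let $P(\cdot\mid W)$ be a channel with finitely many outputs. Its output $Y$ can be generated as a function of $W$ and an independent seed $R$ so as to satisfy either of the following bounds. The construction does not depend on the law of $W$.*

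*(a) $H(Y\mid R)\le2I(W;Y)+3$.*

*(b) $H(Y\mid R)\le2I(W;Y)+8\Pr[Y\ne\bot]$, where $\bot$ is a specified output.*

*Proof.* (a) Let the seed consist of independent unit exponentials $E_i$, and let $Y$ minimize $E_i/P(i\mid W)$. Then $Y$ has the required law. Write $P(i)$ for its marginal, and put $\phi=P(Y\mid W)/P(Y)$. Let $n$ be the rank of $Y$ when the outputs are sorted by increasing $E_i/P(i)$.

Given $W$ and $Y$, the minimum $\tau$ is a unit exponential. Each other $E_i$ equals $\tau P(i\mid W)$ plus an independent unit exponential. So, given also $\tau$, output $i$ precedes $Y$ with probability at most $\tau\phi P(i)$. Hence $E[n\mid W,Y]\le1+\phi$. Since $E[1/\phi]\le1$,
$$E\log n\le E\log\phi+E\log(1+1/\phi)\le I(W;Y)+\log2 .$$
Encoding the rank with the weights $1/(2n^2)$ proves (a).

(b) Let $\kappa(W)=\Pr[Y\ne\bot\mid W]$ and $\kappa=E\kappa(W)$. We may assume that $\kappa>0$. Add a uniform $U\in[0,1]$ to the seed, and let $B=\mathbf 1_{U\le\kappa(W)}$. If $B=0$, output $\bot$. Otherwise apply (a) to the channel conditioned on $Y\ne\bot$.

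Encode $B$ by assigning probability $\frac12\min(1,\kappa^2/U^2)$ to the value $1$. This probability has mean at most $\kappa$, so
$$H(B\mid U)\le2\kappa+\kappa\log2+2E\big[\kappa(W)\log^+(\kappa(W)/\kappa)\big].$$
We have $a\log^+(a/\kappa)\le \mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(\kappa))+a$. Hence $H(B\mid U)\le2I(W;B)+5\kappa$. The second draw adds at most $\kappa\,(2I(W;Y\mid B=1)+3)$. The chain rule for mutual information gives (b). ∎

We give each draw at each vertex its own independent seed, and let $R$ denote all the seeds. Plans are drawn by (a). For an exchange, let $J=u$ if $u$ is large and $J=\bot$ otherwise. We draw $J$ by (b). If $J=\bot$, we then draw the small symbol using randomness outside $R$.

### 2.3 Analysis

The main result is the following.

**Theorem 2.6.** *Assume (NB) or (G) with $L$ states, and let the loss be the standard loss or any bounded loss. For every $\epsilon\in(0,1/2]$ there is a DAG $\mathcal S$ with*
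$$\mathcal L(\mathcal S)\le\mathcal L^*+\epsilon\qquad\text{and}\qquad|\mathcal S|\le\exp\!\Big(C\,\frac{L}{\epsilon^3}\log^{10}\frac L\epsilon\Big),$$
*where $C$ is an absolute constant.*

It follows from a simulation theorem that does not mention the loss.

**Theorem 2.7.** *Run Algorithm 1 on any policy tree satisfying (P), with real data and the true prior. There are sets of leaves $\mathcal V(R)$, each of size at most $\exp(O(L\epsilon^{-3}\log^7(L/\epsilon)))$, such that:*

*(i) the law of $(z,V)$ is within $20\epsilon$ in total variation of its law under the original policy;*

*(ii) $\Pr[V\notin\mathcal V(R)]\le20\epsilon$.*

*Proof (Theorem 2.7).* There are three steps. We identify the law of the path in the ideal world, count the likely paths, and then return to real data.

*The law of the path.* Each phase ends with a large symbol, accumulates weight at least $\eta^2$, reaches a leaf, or is followed by a phase consisting of one large symbol. Under $\bar P$, the expected weight of the small steps equals their expected sum of $|\lambda_v|^2$. Each large step has $|\lambda_v|^2>\eta^2$. By Lemma 2.2, the expected number of phases under $\bar P$ is at most $1+2T/\eta^2$.

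Given $z$, the pairs $(v,G)$ at the starts of phases form a Markov chain. Compare it with the exact chain, which draws each segment from $\hat P_z$ and redraws $G$ from $\gamma_z$. Replace the transitions one at a time, starting with the first. After any number of exact phases, $G$ has law $\gamma_z$ and is independent of the path, so Lemma 2.4 applies to the next phase. The total variation error is at most $4\cdot4^{-k}$ times the expected number of exact phases. By (3),
$$\text{the ideal law of }(z,V)\text{ is within }\epsilon\text{ of }p_z\hat P_z(V).\tag{12}$$

*Counting paths.* The *record* of a run is its sequence of plans and values of $J$. Each initial part of the record determines which draw comes next, and the whole record determines $V$.

Assign each entry its ideal-world conditional probability given three things: $z$, the seed of that draw, and the event that the draw is made. For fixed $(z,R)$, the products of these probabilities sum to at most one over all records. Define the *length* of a record as minus the logarithm of its product. At most $e^N$ records have length at most $N$. Let $\mathcal V(R)$ be the set of their leaves, over all $z$. Then $|\mathcal V(R)|\le Le^N$.

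Given $z$ and that a draw is made, its seed is independent of its input. Its expected contribution to the length is therefore a conditional entropy to which Lemma 2.5 applies.

- A plan $q$ has probability at most $3\bar\mu(q)$ for every $G$. So its mutual information with $G$ is at most $\log3$, and it contributes at most $6$.
- By Lemma 2.3 and Markov's inequality, the draw of $J$ at $v$ contributes at most $(1+8\eta^{-2})E_{\hat Q_z^v}|\lambda_v|^2$.

Let $g_z(v)$ be the sum of these bounds over the draws made at $v$, and let $\Gamma$ be the sum of $g_z$ along the path. Then $\Gamma$ is a function of $(z,V)$. Under $p_z\hat P_z$, its mean is at most $6+21T/\eta^2$. Set
$$N=\frac{6+21T/\eta^2}{\epsilon}=O\big(L\epsilon^{-3}\log^7(L/\epsilon)\big).$$

Consider the vertices at which the running sum of $g_z$, including the current vertex, is at most $N$. In the ideal world they contribute expected length at most $E\min(\Gamma,N)$. If $\Gamma\le N$, they account for the whole length. By Markov's inequality and (12),
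$$\Pr_{\rm ideal}[V\notin\mathcal V(R)]\le\Pr[\Gamma>N]+E\min(\Gamma/N,1)\le2E\min(\Gamma/N,1)\le4\epsilon.\tag{13}$$

*Returning to real data.* By (P), the real world differs from the ideal one in two ways. The reservoirs start from $\gamma$, and the readings have laws $Q_z^v$. Put $d_z(v)=\mathrm{KL}(Q_z^v\,\|\,\hat Q_z^v)$. By the chain rule,
$$E_{P_z}\sum_vd_z(v)=\mathrm{KL}(P_z\,\|\,\hat P_z)\le-\log(1-\epsilon^3)\le2\epsilon^3,$$
where the sum is along the path. Let $F$ be the event that this sum exceeds $\epsilon^2$. Then $P_z(F)\le2\epsilon$. By (12), $F$ has ideal probability at most $2\epsilon+\epsilon^3+\epsilon\le4\epsilon$.

Define a hybrid world whose reservoirs start from $\gamma$. It draws the reading at $v$ from $Q_z^v$ while the running sum of $d_z$, including $v$, is at most $\epsilon^2$. Afterwards it draws from $\hat Q_z^v$. Compare the laws of whole runs, including $z$ and $R$. The relative entropy of the hybrid world from the ideal world is at most $\epsilon^2/2$ for each reservoir, plus $\epsilon^2$ for the readings. By Pinsker's inequality, their total variation distance is at most $\epsilon$.

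The hybrid and real worlds can be coupled to agree unless $F$ occurs, and $F$ has hybrid probability at most $5\epsilon$. So the real and ideal worlds are within $6\epsilon$. With (12) and (13), this proves (i) with $8\epsilon$ and (ii) with $10\epsilon$ under the prior $p$. The true prior is at most $2p$, so both bounds at most double. ∎

*Proof (Theorem 2.6).* Consider first a bounded loss. By Lemma 2.1, choose a policy tree with expected loss at most $\mathcal L^*+\epsilon$, and apply Theorem 2.7. For a seed $R$, consider the subtree spanned by the root and $\mathcal V(R)$, adding one leaf if this set is empty. Let $\mathcal S(R)$ consist of:

- the empty set;
- the sets $s(v)\cup\{m(v)\}$ at branching vertices of the subtree;
- the sets $s(V)$ at its leaves.

The size of $\mathcal S(R)$ is at most twice the number of leaves.

Run Algorithm 1 on this DAG as follows. On entering an unbranched stretch of the subtree, buy all its sensors at once, up to and including that of the next branching vertex, or up to the leaf. Pass the readings to the algorithm one at a time. If the walk leaves the subtree, stop and predict arbitrarily. Otherwise the system acquires exactly $s(V)$ and uses the prediction at $V$.

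The label is independent of $V$ given $z$. So the expected loss, averaged over $R$, is at most $\mathcal L^*+41\epsilon$. Fix a seed that attains this bound and rescale $\epsilon$.

For the standard loss, an optimal policy has expected remaining loss at most $1$ after every history, since it could stop. Hence each sensor it buys costs at most $1$, and its further spending exceeds $2$ with conditional probability at most $1/2$. By induction, its total spending exceeds $3j$ with probability at most $2^{-j}$.

Take $j=\lceil\log_2(1/\epsilon)\rceil$. Quantize the policy finely by Lemma 2.1, and make it stop before its spending would exceed $3j$. This adds at most $2\epsilon$ to its expected loss. Every node of $\mathcal S(R)$ now costs at most $3j$, so the loss is at most $3j+1$. Apply the preceding argument with accuracy of order $\epsilon/j$. This accounts for the three additional logarithmic factors. ∎

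**Computational Efficiency:** Once $\mathcal S$ is known, the Graph Reduce algorithm of [1] solves one learning problem per node, a number independent of $M$. The decision functions themselves still process all the acquired measurements. Our construction of $\mathcal S$ starts from the model and a good policy, and we make no claim about its running time. We also do not know the optimal dependence on $\epsilon$.

### 2.4 Generalization to Other Budgeted Problems

Theorem 2.7 uses only property (P), so it applies beyond sensor subsets.

**Corollary 2.8.** *Consider a finite-horizon decision problem with finitely many actions and observations, and a fixed hidden state drawn from a prior on $L$ values. Suppose the conditional law of each observation is determined by the state and the actions so far. Suppose the loss is a function, with values in $[0,1]$, of the state and the action sequence. Then some policy within $\epsilon$ of optimal uses at most $\exp(\tilde O(L/\epsilon^3))$ distinct action sequences, whatever the horizon.*

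*Proof.* Perturb the observations as in Lemma 2.1, and apply Theorem 2.7 to the tree of an optimal policy. If the walk leaves the subtree, complete the actions of any retained leaf below its last vertex in the subtree. Fix the best seed and rescale $\epsilon$. ∎

A bound independent of $M$ also holds for discriminative models, such as logistic regression on correlated Gaussian sensors.

**Corollary 2.9.** *Let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and let $f\sim\mathcal N(0,\mathrm{Id}_d)$ be a linear function of $x$. Suppose the law of $y$ given $x$ depends only on $f$ and is $\kappa$-Lipschitz in total variation, with $\kappa\ge1$. For any bounded loss, some DAG with at most $\exp((\kappa d/\epsilon)^{O(d)})$ nodes is within $\epsilon$ of optimal.*

*Proof.* Put $\delta=\epsilon/(\kappa\sqrt d)$ and $f'=\sqrt{1-\delta^2}\,f+\delta g$, where $g$ is an independent standard Gaussian. Let $z$ be the point nearest to $f'$ in an $\epsilon\delta$-net of the ball of radius $\sqrt{d/\epsilon}$. The net has $(\kappa d/\epsilon)^{O(d)}$ points, and $f'$ lies in the ball with probability at least $1-\epsilon$.

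First, draw the label as if $f$ equalled $z$. This changes the joint law by $O(\epsilon)$, because $E|f-f'|\le\delta\sqrt{2d}$. Next, draw $x$ from its conditional law given $f'=z$. This also costs $O(\epsilon)$, because $f$ given $f'$ has covariance $\delta^2\mathrm{Id}_d$ and $x$ is independent of $f'$ given $f$. The resulting model satisfies (G), and the expected loss of every policy has changed by $O(\epsilon)$. Apply Theorem 2.6 and rescale $\epsilon$. ∎

## 3 Limits of Small DAGs in High Dimensions

Both results in this section use the standard loss and $z=y$.

### 3.1 Many Classes

**Theorem 3.1.** *There is a constant $c>0$ such that, for every sufficiently large even $L$, some model with $L$ classes satisfies both (NB) and (G) and has the following property. Every DAG with at most $e^{cL}$ nodes has $\mathcal L(\mathcal S)\ge\mathcal L^*+1/5$. So does every DAG formed from the unions of at most $e^{cL}$ subsets.*

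*Proof.* Let $y$ be uniform on $\{1,\dots,L\}$. Every sensor is a scalar with independent standard Gaussian noise.

- There are $L$ free sensors. Their vector $x^0$ has mean $4e_y$.
- For each set $A$ of $L/2$ classes, there is a sensor $x^A$ with mean $10y\,\mathbf 1_{y\in A}$ and cost $1/2$.

Let $\Phi$ be the standard normal distribution function. One policy reads $x^0$, lets $A$ index its $L/2$ largest coordinates, and predicts the integer nearest to $x^A/10$. Each other coordinate of $x^0$ exceeds coordinate $y$ with probability $\Phi(-2\sqrt2)$. By Markov's inequality, $\Pr[y\notin A]\le2\Phi(-2\sqrt2)<0.005$. Rounding fails with probability at most $2\Phi(-5)$. Hence $\mathcal L^*\le0.51$.

Now fix a DAG of either kind. Let $\mathcal A$ contain every $A$ for which $x^A$ is the only paid sensor of some node. Add an arbitrary $A$ if there is none. Then $|\mathcal A|\le e^{cL}$. Give the policy $x^0$ at the start, and let $\pi$ be the resulting posterior.

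Suppose its first paid purchase is $x^A$ alone. Tell it also whether $y\in A$. If $y\notin A$, the reading is pure noise, and the policy must either guess or pay again. Its expected loss given $x^0$ is therefore at least
$$\frac12+\frac12\min_{A\in\mathcal A}\pi(A^c)-\max_i\pi_i .\tag{14}$$
This bound also holds if it buys no paid sensor, or several at once.

Let $E_0$ denote expectation when $x^0$ is standard Gaussian, and put $\omega_i=e^{4x_i^0-8}$. Under $E_0$, the $\omega_i$ are independent with mean $1$ and second moment $e^{16}$. Changing measure gives
$$E\max_i\pi_i=\frac1LE_0\max_i\omega_i\le \frac{e^8}{\sqrt L}.$$
Since $\omega_i\ge0$, we have $E_0e^{\theta(1-\omega_i)}\le\exp(\theta^2e^{16}/2)$ for $\theta\ge0$. The exponential-moment bound on a maximum then yields
$$E\min_{A\in\mathcal A}\pi(A^c)=\frac1LE_0\min_{A\in\mathcal A}\sum_{i\notin A}\omega_i\ge\frac12-e^8\sqrt{\frac{\log|\mathcal A|}{L}}.$$
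So (14) has mean at least $3/4-e^8(\sqrt c/2+1/\sqrt L)$. This exceeds $0.71$ for small $c$ and large $L$. ∎

Every DAG is contained in the DAG of unions of its own nodes. For any fixed $\epsilon<1/5$, Theorems 2.6 and 3.1 therefore show that both the number of nodes and the number $t$ of generating subsets are $\exp(\tilde\Theta(L))$ in the worst case.

### 3.2 Class-Dependent Correlations

The model assumption in Theorem 2.6 cannot be dropped, even when the only dependence is within pairs of sensors.

**Theorem 3.2.** *For every sufficiently large even $M$, there is a two-class model with the following properties. Given the class, its $M$ sensors form independent Gaussian pairs. Every DAG with at most $M^{1/26}$ nodes has $\mathcal L(\mathcal S)\ge\mathcal L^*+1/10$.*

*Proof.* Let $n=M/2$ and $\theta=3/\sqrt{2\log n}$, and let $y=\pm1$ be uniform. For $i\le n$, the sensor $a_i\sim\mathcal N(0,1)$ is free. The sensor $b_i=y\theta a_i+\mathcal N(0,1)$ costs $1/4$. All the underlying Gaussians are independent.

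Buying $b_i$ for the largest $|a_i|$ gives an error tending to $\Phi(-3)$ as $n$ grows. Hence $\mathcal L^*\le0.26$ for large $n$.

In a DAG with $K$ nodes, at most $K$ of the $b_i$ occur as the only paid sensor of a node. Let $a_*$ be the largest $|a_i|$ among these indices, or $0$ if there are none. Then $Ea_*\le\sqrt{2\log(2K)}$.

Give the policy all the $a_i$. If it buys no paid sensor, or several at once, its conditional expected loss is at least $1/2$. Suppose it first buys $b_i$ alone. Its remaining loss is at least the smaller of $1/4$ and its posterior error, and hence at least half that error. The posterior error has mean $\Phi(-\theta|a_i|)\ge1/2-0.4\,\theta|a_i|$.

In every case the conditional expected loss is at least $1/2-0.2\,\theta a_*$. If $K\le M^{1/26}$ and $M$ is large, then $2K\le n^{1/25}$, and so
$$\mathcal L(\mathcal S)\ge\frac12-0.6\sqrt{\frac{\log(2K)}{\log n}}\ge0.38 .\qquad∎$$

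## References

[1] J. Wang, K. Trapeznikov and V. Saligrama. Efficient learning by directed acyclic graph for resource constrained prediction. *NIPS*, 2015. arXiv:1510.07609.

[2] K. Trapeznikov and V. Saligrama. Supervised sequential classification under budget constraints. *AISTATS*, 2013.

[3] Z. Xu, M. Kusner, K. Weinberger and M. Chen. Cost-sensitive tree of classifiers. *ICML*, 2013.

[4] D. Andrade and Y. Okajima. Adaptive covariate acquisition for minimizing total cost of classification. arXiv:2002.09162, 2020.

[5] D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

[6] Y. Chen, S. H. Hassani, A. Karbasi and A. Krause. Sequential information maximization: when is greedy near-optimal? *COLT*, 2015.

[7] K. Gan, S. Jia and A. Li. Greedy approximation algorithms for active sequential hypothesis testing. arXiv:2103.04250, 2021.

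[8] A. Bhalgat, A. Goel and S. Khanna. Improved approximation results for stochastic knapsack problems. *SODA*, 2011.

[9] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. *STOC*, 2013.

[10] H. Fu, J. Li and P. Xu. A PTAS for a class of stochastic dynamic programs. *ICALP*, 2018.

[11] P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

[12] W. van Dam and P. Hayden. Universal entanglement transformations without communication. *Physical Review A*, 2003.

[13] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.

[14] C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Transactions on Information Theory*, 2021.

[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

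[16] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
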